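# Many Bidding Agents in First Price Auctions: The Constant-Bid Spend Is Learnable, but Removing Any Fixed Fraction of Its Avoidable Overspend Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidding agent in display advertising is given a target number of impressions and a target spend per impression. In a first-price (FP) auction, the usual design learns the constant bid that delivers the impressions, and exceeds the spend target if that bid is too high. Such overspend is sometimes avoidable by mixing two bids. We study markets in which many of these agents compete, and find a sharp computational threshold. If the impression targets can be delivered jointly, agents that only learn whether they won can all attain the constant-bid spend, up to an additive error $\epsilon$, within polynomially many auctions. In contrast, for every $\alpha\in(0,1]$ there is a constant $\epsilon>0$ for which also removing an $\alpha$ fraction of every agent's avoidable overspend is PPAD-complete. This holds even with full information, correlated bids, at most two agents per auction and uniformly distributed outside bids. In second-price (SP) auctions with jointly deliverable targets, win/lose feedback suffices to remove all avoidable overspend, up to $\epsilon$.

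## Introduction

A display campaign is often handed to a software agent with two numbers: how many impressions to buy, and what to pay for each. Ghosh et al. (2009) designed such agents for the SP auction, and Morishita et al. (2020) did so for the FP auction. Both papers draw the highest competing bid i.i.d. from an unknown distribution.

To win a fraction $f$ of the auctions at target spend $t$, the FP agents search for the $f$-quantile $Z$ of that distribution and then bid $\max\{Z,t\}$. Morishita et al. plot this price as the *ideal line*. In their experiments, win/lose feedback comes about as close to it as observing every price.

Two questions remain. First, the competing bids come from other learning agents, so they are not i.i.d. Can all agents reach the ideal line at once?

Second, the purpose of the agent is to meet both targets whenever that is possible, and the ideal line does not always do so. Suppose that the competing bid is just below $0.1$ with probability $0.4$, and just below $0.9$ otherwise. Let $f=0.5$ and $t=0.4$. The ideal line is about $0.9$. Yet bidding $0.9$ with probability $1/6$ and $0.1$ otherwise wins half of the auctions at an average price below $0.37$. A lone agent can find such a mixture by linear programming. Can a whole market of agents remove this overspend, or at least part of it?

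**The market.** There are $N$ agents and $n$ auctions. Each auction independently draws a pair $(S,X)$ from a fixed distribution. Here $S$ is the set of invited agents and $X\in[0,1]$ is the highest outside bid. An invitation carries no further information, so we let agent $i$ hold a bid $b_i\in[0,2]$ before the draw. The highest bid in $S$ wins if it exceeds $X$, and the winner pays its bid. Ties are broken uniformly. A bid of $0$ never wins.

Agent $i$ has supply $s_i=\Pr(i\in S)$, a target of $d_i>0$ impressions per auction, and a target spend $t_i\in[0,1]$. The market is *deliverable* if
$$\sum_{i\in A}d_i\le \Pr(S\cap A\neq\emptyset)\quad\text{for every set } A \text{ of agents}.$$
This condition is necessary for meeting all impression targets. In a *graph market*, $|S|\le2$, and $X$ is uniform on $[0,1]$ and independent of $S$. Such a market is a weighted graph on the agents, with loops allowed.

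Let $\mathcal D$ be a distribution of bid profiles, possibly correlated across agents. For a run of $n$ auctions, $\mathcal D$ is the empirical distribution of the $n$ profiles held. Draw a profile from $\mathcal D$ and an independent pair $(S,X)$. Let $Y_i$ be the highest bid competing with $i$, including $X$. Define
$$W_i=\Pr(i\text{ wins}),\qquad C_i=\mathrm E[b_i\mathbf 1\{i\text{ wins}\}],$$
$$\mathcal P_i(b)=\Pr(i\in S,\ Y_i<b),\qquad Z_i=\inf\{b:\mathcal P_i(b)\ge d_i\}.$$
Thus $\mathcal P_i/s_i$ is the distribution of competing bids that agent $i$ faced. Its two targets are *attainable* if some bid distribution $G$ on $[0,2]$ satisfies
$$\int\mathcal P_i\,dG\ge d_i,\qquad \int b\,\mathcal P_i(b)\,dG(b)\le d_it_i.$$
In that case we call $d_i(Z_i-t_i)_+$ its *avoidable overspend*.

**Definition 1.** *$\mathcal D$ is an $(\alpha,\epsilon)$-solution if every agent with $\mathcal P_i(2)\ge d_i$ satisfies the following.*

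- *(a) $|W_i-d_i|\le\epsilon s_i$.*
- *(b) $C_i\le d_i\max\{Z_i,t_i\}+\epsilon s_i$.*
- *(c) If its targets are attainable, then $C_i\le d_it_i+(1-\alpha)d_i(Z_i-t_i)_++\epsilon s_i$.*

The case $\alpha=0$ asks for the ideal line. The case $\alpha=1$ also asks each agent to meet both targets whenever they are attainable.

**Results.** We show that the boundary of efficient learning on this scale is exactly $\alpha=0$.

1. For every $\alpha\in(0,1]$, finding an $(\alpha,\epsilon)$-solution of a deliverable graph market is PPAD-complete for some $\epsilon=\Theta(\alpha^{24})$ (Theorem 2). Additional feedback does not remove this obstacle (Corollary 1).
2. In every deliverable market, synchronized agents with win/lose feedback reach a $(0,\epsilon)$-solution with high probability. The number of auctions is polynomial in $N$, $1/\epsilon$ and $1/\min_i s_i$ (Theorem 3).
3. Under the same assumptions with SP payments, every agent buys its impressions at nearly the least cost possible in hindsight (Theorem 4).

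**Earlier work.** For budget pacing, FP is the tractable format. FP pacing equilibria solve a convex program (Conitzer et al. 2022), and simple FP dynamics converge in several models (Borgs et al. 2007; Chen, Kroer, and Kumar 2021; Fikioris et al. 2026). SP pacing equilibria are PPAD-complete (Chen, Kroer, and Kumar 2024). For impression and spend targets, our results order the two formats the other way.

The closest impossibility result is due to Yang, Kumar, and Kroer (2026). By extracting an SP pacing equilibrium from the auction history, they show that budgeted bidders cannot all achieve no regret efficiently, unless PPAD is tractable. Bernasconi et al. (2025) prove PPAD-completeness of constrained coarse correlated equilibria in general games. Both results concern players who nearly match their best feasible deviation. Ours applies to an arbitrarily small fraction of the gain from that deviation, and comes with an algorithm when the fraction is zero.

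The advantage of mixing two prices is known from ironing (Myerson 1981) and dynamic procurement (Badanidiyuru, Kleinberg, and Slivkins 2018). Our learning algorithm follows the price adjustment of Kelso and Crawford (1982) and the perturbed bids of Borgs et al. (2007).

## Fully Observable Situation

We first give the agents every advantage: they know the market, observe all bids, and may coordinate. What remains is a computational problem. Its input is a graph market with rational data. Its output is a solution written as a finite mixture of finitely supported product distributions, which includes any list of bid profiles.

**Lemma 1.** *For every $\epsilon\in(0,1)$, every market has a $(1,\epsilon)$-solution. For graph markets, finding one is in PPAD.*

*Proof.* Let $e=\epsilon\min_i s_i$, ignoring agents with no supply. Put $h=1/\lceil 2/e\rceil$, $\Lambda=10/e$ and $e'=he^2/4$. Write $w_i$ for the winning probability of $i$ at a given profile.

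Consider a finite game with $2N$ players. Agent $i$ chooses $b_i\in\{0,h,\dots,2\}$, and its referee chooses $\lambda\in\{0,\Lambda\}$. Their payoffs are $(\lambda-b_i)w_i$ and $\lambda(d_i-w_i)$, respectively. Take an $e'$-Nash equilibrium. Fix an agent with $\mathcal P(2)\ge d$, drop its index, and let $\lambda$ now denote its referee's mean choice.

The referee's two deviations give
$$\lambda(W-d)\le e',\qquad(\Lambda-\lambda)(d-W)\le e'.$$
The agent can round any bid up to the grid, or bid zero. Hence $\lambda W-C\ge(\lambda-b)\mathcal P(b)-h-e'$ for all $b\in[0,2]$. Every $G$ with $\int\mathcal P\,dG\ge d$ therefore satisfies
$$C+\lambda(d-W)\le\int b\,\mathcal P(b)\,dG+h+e'.\tag{1}$$
So $C$ exceeds the cost of $G$ by at most $h+2e'\le e$. This proves (c) with $\alpha=1$. Mixing zero with a bid at or just above $Z$ proves (b).

If $W<d-e$, then $\lambda\ge\Lambda/2$, and (1) gives $5\le3$. If $W>d+e$, then $\lambda\le e'/e$, and comparison with the zero bid gives $C\le2e'/e<he$. This contradicts $C\ge hW$. Thus (a) holds.

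In a graph market, each payoff is a sum of terms involving at most three players. Approximate Nash equilibrium of such succinct games is in PPAD (Daskalakis, Fabrikant, and Papadimitriou 2006). □

For hardness we use the Pure-Circuit problem. An instance is a circuit, possibly cyclic, in which each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to these rules.

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 1** (Deligkas et al. 2022, Corollary 2.3)**.** *Pure-Circuit with these gates is PPAD-complete, even if every node is the input of exactly one gate.*

### Construction of the Market

We use three kinds of agents. An *anchor* holds an almost fixed bid. A *comparator* raises its bid slightly when its average supply is short. A *relay* is almost indifferent between one middle bid and a mixture of a low and a high bid, so a comparator's small move can tip it. That switch changes the supply of the next comparator by a much larger amount.

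Fix $\alpha\in(0,1]$, which we may assume to be rational. Let $\delta$ be a sufficiently small absolute rational constant times $\alpha$. Put
$$a=\delta^4,\quad\gamma=\delta^5,\quad\tau=\delta^6,\quad\eta=\delta^8=a^2,\quad\epsilon=\eta^3,\quad\nu=\alpha/2100.$$
All constants in $O(\cdot)$ are absolute. Definition 1 is invariant under scaling all weights and impression targets together, so we use unnormalized weights. Write $F(b)=\min\{b,1\}$ for the probability of beating the outside bid.

**Anchors.** To give an agent a *floor edge at $r$*, we join it to a new anchor. The anchor also has a loop of weight $M=\eta^{-3}$. Its targets are $d=M(r+\eta/2)$ and $t=0$.

**Comparators.** A comparator has a price $p\in\{0.7,0.8\}$ and a threshold $\theta\in[0,2]$. Its targets are $d=p(1+a\theta)$ and $t=0$. Its edges are:

- a floor edge at $p$ of weight $1$;
- a floor edge at $p+\gamma$ of weight $\gamma$;
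- an edge of weight $a$ to each of the one or two relays that it *reads*;
- a *control edge* of weight $\tau$ to one further relay.

**Relays.** A relay has one controlling comparator and at most two readers. If its controller has price $p$, its *control price* is $c=p+\gamma/2$. It has floor edges at three prices $r_1<r_2<r_3$, one of which is $c$.

| Type | Controller's price | $(r_1,r_2,r_3)$ | Readers' price |
|---|---|---|---|
| A | $0.7$ | $(c,\ 0.75,\ 0.9)$ | $0.8$ |
| B | $0.7$ | $(c,\ 0.85,\ 0.9)$ | $0.8$ |
| Output | $0.8$ | $(0.6,\ 0.65,\ c)$ | $0.7$ |

Put $q(r)=1/(1-r)$ and $Q(r)=q(r)/r$. Let $E_k$ consist of the floor edges at $r_1,\dots,r_k$, the edges to readers with price below $r_k$, and the control edge if $c<r_k$. Choose the three floor weights so that $E_k$ has total weight
$$Q(r_k)-\tfrac{\tau}{2}\mathbf 1\{r_k=c\}.$$
These weights are positive because $Q$ strictly increases on $(1/2,1)$ and $\delta$ is small. The relay's targets are given by
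$$d=q(r_2)-\delta\tau,\qquad(1-t)d=1+\tau/200.$$
In particular, $d(r_2-t)\ge\tau/200$.

**Wiring.** Each circuit node $j$ has two comparators and two relays.

1. The first comparator has price $0.7$. It reads the output relays of the $k$ inputs of the gate that produces $j$. Its threshold is $k-\theta_j$, where $\theta_j=5\nu$ for the second output of a PURIFY gate and $\theta_j=3\nu$ otherwise.
2. It controls an inner relay, of type A for a PURIFY gate and type B otherwise.
3. The second comparator has price $0.8$ and reads the inner relay. Its threshold is $1-3\nu$ for type A and $3\nu$ for type B.
4. It controls the output relay of $j$.

Each agent has at most six neighbors. The market is deliverable: every anchor can be served from its loop, and every other agent from its floor edges.

### Behavior of the Agents

Fix an $(\alpha,\epsilon)$-solution. We assume no independence between bids. For the agent under discussion, $b$ is its random bid and $w$ is its expected won weight given the profile. Thus $W=\mathrm Ew$ and $C=\mathrm E[bw]$.

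**Lemma 2.** *An anchor for a floor at $r$ bids in $(r,r+\eta)$ with probability $1-O(\eta)$.*

*Proof.* Put $\bar r=r+\eta/2$. The loop alone gives $\mathcal P(\bar r)\ge d$, so Definition 1 applies and $Z\le\bar r$. The other edge has weight $O(1)$, and $\epsilon s=O(1)$. Conditions (a) and (b) imply
$$\mathrm EF(b)\ge\bar r-O(1/M),\qquad \mathrm E[F(b)^2]\le\mathrm E[bF(b)]\le\bar r^2+O(1/M).$$
Hence $\mathrm E(F(b)-\bar r)^2=O(\eta^3)$. Chebyshev's inequality finishes the proof. □

Consequently, a bid of $2$ wins all but $O(\eta)$ of the floor weight of any comparator or relay. This exceeds its target, so Definition 1 applies to every agent.

**Lemma 3.** *A comparator with price $p$ has $Z\le p+O(a)$ and bids in $[p,p+0.01]$ with probability $1-O(a)$. Moreover,*
$$\mathrm E(b-p)_+\le(Z-p)_++O(\eta).\tag{2}$$

*Proof.* Its first floor edge gives $\mathcal P(z)\ge z-O(\eta)$ for $p+\eta\le z\le1$. Hence $Z\le p+O(a)$.

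When its anchors are in their intervals, $w=O(a)$ if $b\le p$, and $w\ge p$ if $b\ge p+\eta$. Conditions (a) and (b) give $\mathrm E[(b-p)w]\le d(Z-p)+O(\eta)$. Therefore
$$p\,\mathrm E(b-p)_+\le d(Z-p)_++O(a)\Pr(b\le p)+O(\eta).\tag{3}$$
In particular, $\mathrm E(b-p)_+=O(a)$, so $\Pr(b>p+0.01)=O(a)$. Also,
$$p-O(\eta)\le W\le p\Pr(b>p)+\mathrm E(b-p)_++O(a).$$
Thus $\Pr(b\le p)=O(a)$. Substituting into (3), with $d/p=1+O(a)$ and $a^2=\eta$, gives (2). □

For a relay, define the zones $I_k=[r_k,r_k+0.01]$ and the probabilities $\pi_k=\Pr(b\in I_k)$. Write $I_c$ and $\pi_c$ for those of the control price.

**Lemma 4.** *A relay bids outside its zones with probability $O(\tau)$. Moreover, $\pi_1=K\pi_3+O(\tau)$, where $K$ is within $O(\gamma)$ of $9$, $1$ and $6$ for types A, B and Output, respectively.*

*Proof.* We bound the surplus $g=(1-b)w$ from above at each profile, and then bound its mean from below.

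Let $b_u$ be the controller's bid and $p$ the controller's price. Let $Q^\circ(b)$ be the total weight of the following edges:

- the floor edges at prices at most $b$;
- the edges to readers with price at most $b$;
- the control edge, if $b\ge\max\{p,b_u\}$.

The relay can win another edge only if an anchor leaves its interval or a comparator bids below its own price. These events have probabilities $O(\eta)$ and $O(a)$, and comparator edges have weight at most $a$. Hence
$$w\le F(b)Q^\circ(b)+R,\qquad R\ge0,\qquad\mathrm ER=O(\eta).$$

Set $D=b-r_k$ on $I_k$, and $D=0.01$ outside the zones. On $I_c$, set $\chi=1$ if $b\ge b_u$ and $\chi=-1$ otherwise. Elsewhere set $\chi=0$. Put $\kappa=c(1-c)\tau/2$, so that $\tau/13\le\kappa\le\tau/8$. We claim that
$$g\le1-D/2+\kappa\chi+R.\tag{4}$$

For $b\ge r_k$, we have $b(1-b)\le r_k(1-r_k)-0.2(b-r_k)$. Also $r_k(1-r_k)Q(r_k)=1$ and $Q(r_k)>4.1$. There are three cases.

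- On $I_k$, we have $Q^\circ(b)\le Q(r_k)+\chi\tau/2$, which gives (4).
- If $b\in[r_1,1]$ lies outside the zones, take the largest $r_k<b$. Then $Q^\circ(b)\le Q(r_k)+O(a)$, so $g\le0.992+O(a)+R$.
- If $b<r_1$ or $b>1$, then $g\le\tau+R$.

This proves the claim.

By Lemmas 2 and 3, when $r_k\neq c$, the bid $r_k+\eta$ beats its rivals on exactly the edges $E_k$, up to expected weight $O(\eta)$. Therefore
$$\mathcal P(r_k+\eta)=q(r_k)+O(\eta)\qquad(r_k\ne c).\tag{5}$$
Since $\eta=\delta\cdot\delta\tau$, it follows that $Z\le r_2+\eta$. As $t<r_2$, conditions (a) and (b) yield
$$\mathrm Eg=W-C\ge1-O(\delta\tau).\tag{6}$$

Together, (4) and (6) give $\mathrm ED=O(\tau)$ and $\mathrm E|g-1|=O(\tau)$. The first estimate proves the first assertion. On $I_k$ we have $w=g/(1-b)$, so $|w-q(r_k)|=O(|g-1|+D)$. Using (a),
$$\sum_k\pi_kq(r_k)=W+O(\tau)=q(r_2)+O(\tau).$$
The second assertion follows with $K=(q(r_3)-q(r_2))/(q(r_2)-q(r_1))$. □

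For a comparator, let $y=\sum_v\Pr(b_v<p)$, summed over the relays $v$ that it reads. The next lemma shows that it responds to this average, however the bids are correlated.

**Lemma 5.** *If $y\ge\theta+\nu/2$, the comparator is* low*: $\Pr(b\ge p+\gamma/2)=O(\delta)$. If $y\le\theta-\nu/2$, it is* high*: $\Pr(b\le p+\gamma)=O(\delta)$.*

*Proof.* For $p+\eta\le z\le1$,
$$\mathcal P(z)\ge z\big(1+ay+\gamma\mathbf 1\{z\ge p+\gamma+\eta\}\big)-O(\eta).\tag{7}$$

Case 1: $y\ge\theta+\nu/2$. Then (7) gives $Z\le p+\eta$. By (2) and Markov's inequality, $\Pr(b\ge p+\gamma/2)=O(\eta/\gamma)=O(\delta)$.

Case 2: $y\le\theta-\nu/2$. Let
$$\Delta=d-p(1+ay+\gamma)=p\big(a(\theta-y)-\gamma\big).$$
Our choice of $\delta$ gives $\Delta\ge2\gamma$, and clearly $\Delta=O(a)$. By (7), $Z\le p+\Delta+O(\eta)$. Hence (2) gives $\mathrm E(b-p)_+\le\Delta+O(\eta)$.

The interval $[p,p+0.01]$ avoids the zones of every relay that the comparator reads. Lemmas 3 and 4 therefore imply $\sum_v\Pr(b\ge b_v)\le y+O(a)$. When the anchors are in their intervals,
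$$w\le\big(p+(b-p)_+\big)\Big(1+\gamma\mathbf 1\{b>p+\gamma\}+\tau+a\sum_v\mathbf 1\{b\ge b_v\}\Big).$$
Taking expectations gives
$$W\le p\big(1+ay+\gamma\Pr(b>p+\gamma)\big)+\Delta+O(\tau)=d-p\gamma\Pr(b\le p+\gamma)+O(\tau).$$
By (a), $\Pr(b\le p+\gamma)=O(\tau/\gamma)=O(\delta)$. □

Only the next lemma uses condition (c).

**Lemma 6.** *If its controller is high, a relay is* steady*: $\pi_1,\pi_3\le\nu$. If its controller is low, it is* mixing*: $\pi_1,\pi_3\ge7\nu$.*

*Proof.* Case 1: the controller is high. Suppose that $b_u>p+\gamma$ and $b\in I_c$. Then either $\chi=-1$ or $D\ge\gamma/2$. In both cases, $-D/2+\kappa\chi\le-\kappa$. By (4),
$$\mathrm Eg\le1-\kappa\pi_c+O(\delta\tau).$$
Now (6) gives $\pi_c=O(\delta)$. By Lemma 4, both $\pi_1$ and $\pi_3$ are $O(\delta)$, and hence at most $\nu$.

Case 2: the controller is low. The bid $c+\eta$ beats it with probability $1-O(\delta)$. Arguing as for (5),
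$$\mathcal P(c+\eta)=q(c)+c\tau/2+O(\delta\tau).$$
Mix the bids $r_1+\eta$ and $r_3+\eta$ so as to obtain exactly $d$ impressions. The higher bid receives probability $1/(1+K)+O(\tau)$. For each of the three types, $c+\eta$ therefore receives probability at least $1/8$.

Impressions minus cost for this mixture are at least
$$1+\kappa/8-O(\delta\tau)\ge1+\tau/200=(1-t)d.$$
Its cost is thus at most $dt$, so the targets are attainable.

Condition (c), together with $Z\le r_2+\eta$ and $d(r_2-t)\ge\tau/200$, now gives $C\le dr_2-\alpha\tau/200+O(\eta)$. Hence
$$\mathrm Eg\ge1+\alpha\tau/200-O(\delta\tau).$$
On the other hand, (4) gives $\mathrm Eg\le1+\kappa\pi_c+O(\eta)$. Thus $\pi_c\ge\alpha/25-O(\delta)$. By Lemma 4, both $\pi_1$ and $\pi_3$ are at least $\alpha/250-O(\delta)\ge7\nu$. □

### Hardness

**Theorem 2.** *For every $\alpha\in(0,1]$ there is an $\epsilon=\Theta(\alpha^{24})$ such that finding an $(\alpha,\epsilon)$-solution of a graph market is PPAD-complete. This holds even for deliverable markets in which each agent has at most six neighbors.*

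*Proof.* Membership follows from Lemma 1. For hardness, take a solution of the market above, which can be built in polynomial time. Let $\sigma_j$ be the probability $\pi_3$ of the output relay of node $j$. Assign $0$ to $j$ if $\sigma_j\le\nu$, assign $1$ if $\sigma_j\ge7\nu$, and assign $\bot$ otherwise.

Let $\Sigma_j$ be the sum of $\sigma$ over the $k$ inputs of the gate producing $j$. By Lemma 4, the first comparator has $y=k-\Sigma_j+O(\tau)$. In terms of the inner relay, the second comparator has $y=1-\pi_3+O(\tau)$ for type A and $y=\pi_1+O(\tau)$ for type B. Lemmas 5 and 6 give the following implications.

| Gate | Input | First comparator | Inner relay | Second comparator | Value of $j$ |
|---|---|---|---|---|---|
| NOT, NOR | $\Sigma_j\le\theta_j-\nu$ | low | mixing | low | $1$ |
| NOT, NOR | $\Sigma_j\ge\theta_j+\nu$ | high | steady | high | $0$ |
| PURIFY | $\Sigma_j\le\theta_j-\nu$ | low | mixing | high | $0$ |
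| PURIFY | $\Sigma_j\ge\theta_j+\nu$ | high | steady | low | $1$ |

For NOT and NOR, $\theta_j=3\nu$. If all inputs are $0$, then $\Sigma_j\le2\nu$. If some input is $1$, then $\Sigma_j\ge7\nu$. These gates are therefore satisfied.

For PURIFY, the thresholds are $3\nu$ and $5\nu$, so both outputs copy an input in $\{0,1\}$. For any input, the first output is $1$ when $\Sigma_j\ge4\nu$, and the second is $0$ when $\Sigma_j\le4\nu$. Thus the assignment solves the circuit, and Theorem 1 applies. □

**Corollary 1.** *Fix $\alpha$ and $\epsilon$ as in Theorem 2. Suppose that some polynomial-time agents, with any feedback from the auctions, produce an $(\alpha,\epsilon)$-solution of every deliverable graph market in polynomially many auctions, with probability at least $2/3$. Then every problem in PPAD has a randomized polynomial-time algorithm.*

*Proof.* Simulate the agents on the constructed market, sampling the binary digits of outside bids as needed. Decode their list of bid profiles as in Theorem 2. □

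## Partially Observable Situation

We now show that the remaining case, $\alpha=0$, needs only win/lose feedback. The market may be any deliverable market. The agents share a clock, and they know $N$ and a bound $0<s_{\min}\le\min_i s_i$. They know neither the distribution of $(S,X)$ nor each other's targets.

### Raise-Then-Bid

An agent has one state variable $x$. As $x$ grows, it first enters more auctions at its target spend, and then raises its price. Precisely, put $z(x)=t+(x-1)_+$. In state $x$, the agent bids $z(x)+U$ with probability $\min\{x,1\}$, where $U$ is uniform on $[0,\rho]$. Otherwise it bids $0$. It draws afresh for each auction.

The *Raise-Then-Bid* (RTB) algorithm has these inputs:

- $d,t$: the agent's targets;
- $\rho$: the width of the bid perturbation;
- $\xi$: a small downward pull on the state;
- $m,L$: the length and number of exploration epochs.

**Algorithm 1** Raise-Then-Bid$(d,t,\rho,\xi,m,L)$

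```
x ← 0
for k = 1, ..., L do
    Use state x for the next m market auctions.
    V̂ ← (number of wins in these auctions) / m
    x ← projection of x + (ρ/2)(d − V̂ − ξx) onto [0, 5/2 − t]
end for
Use state x for all remaining auctions.
```

For accuracy $\epsilon\in(0,1)$ and failure probability $\beta\in(0,1)$, choose
$$\rho=\min\Big\{\frac1{2N},\frac\epsilon4\Big\},\qquad\xi=\frac{\epsilon s_{\min}}{10},\qquad\zeta=\frac{\rho\xi^2}{16N},$$
$$L=\Big\lceil\frac2{\rho\xi}\log\frac{48N}{\rho\xi}\Big\rceil,\qquad m=\Big\lceil\zeta^{-2}\log\frac{2N(L+1)}\beta\Big\rceil.$$

Let $V_i(x)$ be the winning probability of agent $i$ at a vector of states $x$. Let $T$ be the joint update with each $\widehat V_i$ replaced by $V_i(x)$. The contraction below uses the link between order preservation and $\ell_1$ distance in Crandall and Tartar (1980).

**Lemma 7.** *The map $T$ contracts $\ell_1$ distance by a factor $1-\rho\xi/2$. In a deliverable market, its fixed point satisfies $V_i(x^*)=d_i-\xi x_i^*$ for all $i$.*

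*Proof.* Changing $x_j$ by $h$ changes the bid distribution of $j$ by at most $|h|/\rho$ in total variation. Thus
$$|V_i(x)-V_i(x')|\le\|x-x'\|_1/\rho.\tag{8}$$

Increase only $x_j$, by $h>0$. Then $V_j$ rises by some $v\in[0,h/\rho]$, and every other $V_i$ weakly falls. Their total fall is at most $v$, because the probability that some agent wins cannot decrease. Before projection, the update therefore changes in $\ell_1$ by at most
$$\big(h-\tfrac\rho2\xi h-\tfrac\rho2v\big)+\tfrac\rho2v=(1-\rho\xi/2)h,$$
where the term in parentheses is nonnegative. Projection does not increase distances. Changing coordinates one at a time proves the contraction.

At the fixed point, $x_i^*>0$, since an agent in state $0$ never wins and its update is positive. Hence $V_i(x^*)\le d_i-\xi x_i^*<d_i$, with equality in the first inequality unless $z(x_i^*)=3/2$.

Suppose that some agent has base price $3/2$. One of the $N$ intervals $[1+k\rho,1+(k+1)\rho)$, for $0\le k<N$, contains no agent's base price. Let $A$ be the nonempty set of agents whose base prices lie above that interval. They always bid, and they beat the outside bid and all agents outside $A$. Therefore
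$$\Pr(S\cap A\ne\emptyset)=\sum_{i\in A}V_i(x^*)<\sum_{i\in A}d_i.$$
This contradicts deliverability. □

**Theorem 3.** *Let all agents run RTB in a deliverable FP market for $n\ge8mL/\xi$ auctions. With probability at least $1-\beta$, the run is a $(0,\epsilon)$-solution, and $\mathcal P_i(2)\ge d_i$ for every agent. After exploration, every payment of agent $i$ lies in $[t_i,\max\{Z_i,t_i\}+\epsilon]$.*

The required $n$ is polynomial in $N$, $1/\epsilon$, $1/s_{\min}$ and $\log(1/\beta)$. The lower bound on payments means that the agents also use up their budgets, to the stated accuracy.

*Proof.* By Hoeffding's inequality, with probability at least $1-\beta$, every estimate $\widehat V_i$ is within $\zeta$ of its conditional mean. The same holds for each agent's average winning probability over the profiles of the final phase. Work on this event. By Lemma 7, the final state satisfies
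$$\|x-x^*\|_1\le3Ne^{-\rho\xi L/2}+N\zeta/\xi\le\rho\xi/8.$$

Let $W_i'$ be the contribution of the final phase to $W_i$. Exploration occupies at most a fraction $\xi/8$ of the run. Using (8),
$$|W_i'-(d_i-\xi x_i^*)|\le3\xi/8,\qquad0\le W_i-W_i'\le\xi/8.\tag{9}$$
Thus $|W_i-d_i|\le3\xi$, which proves (a). All bids are below $2$, so $\mathcal P_i(2)=s_i\ge d_i$.

Write $z_i=z(x_i)$, and suppose that $z_i>t_i$. Then $x_i>1$ and $x_i^*>7/8$. In the final phase, the agent wins whenever it is invited and $Y_i<z_i$. Hence
$$\mathcal P_i(z_i)\le W_i'+\xi/8<d_i,$$
so $z_i\le Z_i$. In every case, $t_i\le z_i\le\max\{Z_i,t_i\}$, which proves the assertion about payments. Finally,
$$C_i\le(z_i+\rho)W_i'+\xi/4\le d_i\max\{Z_i,t_i\}+\rho s_i+\xi.$$
This proves (b), which implies (c) when $\alpha=0$. □

### Comparison with the Second Price Auction

Now let the winner pay $Y_i$. Let $C_i^*$ be the least value of $\mathrm E[Y_iJ]$ over random variables $0\le J\le\mathbf 1\{i\in S\}$ with $\mathrm EJ\ge d_i$. This is the cost of buying the cheapest impressions in hindsight.

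**Theorem 4.** *Let all agents run RTB with input $t=0$ in a deliverable SP market for $n\ge8mL/\xi$ auctions. With probability at least $1-\beta$, every agent has $|W_i-d_i|\le\epsilon s_i$ and spends at most $C_i^*+\epsilon s_i$ per auction.*

In particular, if any way of bidding could have bought the impressions within the budget $d_it_i$, the agent exceeds that budget by at most $\epsilon s_i$.

*Proof.* RTB does not use payments, so (9) still holds. Consider an auction of the final phase that invites $i$. The agent wins whenever $Y_i<z_i$, and it wins only if $Y_i\le z_i+\rho$. Therefore
$$(z_i-Y_i)\mathbf 1\{i\text{ wins}\}\ge(z_i-Y_i)_+-\rho.$$
Let $C_i$ denote its SP spend. Averaging and allowing for exploration,
$$z_iW_i-C_i\ge\mathrm E\big[(z_i-Y_i)_+\mathbf 1\{i\in S\}\big]-\rho s_i-\xi/4\ge z_id_i-C_i^*-\rho s_i-\xi/4.$$
Since $z_i\le3/2$ and $W_i-d_i\le\xi/2$, we obtain $C_i\le C_i^*+\rho s_i+\xi\le C_i^*+\epsilon s_i$. □

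## Conclusion

The ideal line of Morishita et al. remains reachable when the competing bids come from other RTB agents. In any deliverable market, all of them can attain it from win/lose feedback. Removing any fixed fraction of its avoidable overspend is PPAD-complete, even with full information. Under SP payments, win/lose feedback suffices to come arbitrarily close to the least possible spend.

The hardness result is a worst-case statement at a small constant accuracy, and the avoidable overspend in its instances is of order $\alpha^6$. We have not ruled out efficient agents that improve on the line only when the overspend is large, or that remove an amount of smaller order, such as its square.

## References

Badanidiyuru, A.; Kleinberg, R.; and Slivkins, A. 2018. Bandits with knapsacks. *Journal of the ACM*.

Bernasconi, M.; Castiglioni, M.; Celli, A.; and Farina, G. 2025. The complexity of correlated equilibria in generalized games. arXiv:2506.01899.

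Borgs, C.; Chayes, J.; Immorlica, N.; Jain, K.; Etesami, O.; and Mahdian, M. 2007. Dynamics of bid optimization in online advertisement auctions. In *WWW*.

Chen, X.; Kroer, C.; and Kumar, R. 2021. Throttling equilibria in auction markets. arXiv:2107.10923.

Chen, X.; Kroer, C.; and Kumar, R. 2024. The complexity of pacing for second-price auctions. *Mathematics of Operations Research*.

Conitzer, V.; Kroer, C.; Panigrahi, D.; Schrijvers, O.; Sodomka, E.; Stier-Moses, N. E.; and Wilkens, C. 2022. Pacing equilibrium in first-price auction markets. *Management Science*.

Crandall, M. G., and Tartar, L. 1980. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*.

Daskalakis, C.; Fabrikant, A.; and Papadimitriou, C. H. 2006. The game world is flat: The complexity of Nash equilibria in succinct games. In *ICALP*.

Deligkas, A.; Fearnley, J.; Hollender, A.; and Melissourgos, T. 2022. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*. arXiv:2209.15149.

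Fikioris, G.; Kleinberg, R.; Kolumbus, Y.; Mansour, Y.; and Tardos, É. 2026. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916.

Ghosh, A.; Rubinstein, B. I. P.; Vassilvitskii, S.; and Zinkevich, M. 2009. Adaptive bidding for display advertising. In *WWW*.

Kelso, A. S., and Crawford, V. P. 1982. Job matching, coalition formation, and gross substitutes. *Econometrica*.

Morishita, G.; Abe, K.; Ogawa, K.; and Kaneko, Y. 2020. Online learning for bidding agent in first price auction.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research*.

Yang, Z.; Kumar, R.; and Kroer, C. 2026. Impossibility of no-regret in multi-agent bidding. arXiv:2610.36666.
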